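# Eliciting lexicographic orderings in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of interaction are needed to elicit a preference relation exactly from error-free pairwise comparisons, when the relation is given by a complete lexicographic preference structure over $n$ binary attributes. For the three classes of structures with conditional importance, we prove that $\Theta(2^n(\log^{(r-1)}n)^2)$ queries are necessary and sufficient in $r$ rounds, where $\log^{(j)}$ is the $j$-fold logarithm, truncated below at 1. The lower bound holds for randomized learners, and we determine the leading constant for every fixed $r\ge2$. Consequently, elicitation with the optimal $\Theta(2^n)$ queries takes $\log^*n\pm O(1)$ rounds. With unconditional importance, reaching the optimal order of magnitude takes two rounds if local preferences are conditional, and $\Theta(\log n)$ rounds otherwise. We also give the exact size of the smallest fixed questionnaire for all six classes.

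## 1 Introduction

A system that elicits a user's preferences cannot always wait for one answer before choosing the next question. Questions may have to be sent as a questionnaire, possibly followed by a few more questionnaires that depend on the replies. This is a particular difficulty when the importance of the attributes is conditional. Suppose that a traveller cares first about the vehicle, then about the departure time if she goes by train, but about the seat if she flies. The useful trade-offs are those between time and seat for a given vehicle. A learner who does not yet know that the vehicle comes first cannot tell that these are the ones to ask about. Two lines of research bear on this problem.

The first is the learning of lexicographic preferences. Dombi *et al.* (2007) elicit an unconditional importance order on $n$ attributes with $\Theta(n\log n)$ queries. Booth *et al.* (2009, 2010) introduce *LP-structures*, in which importance and local preferences may both be conditional, and distinguish six classes of them. For binary attributes, their protocols match the order of magnitude of the counting bound in every class, so the number of queries leaves little room for improvement. These protocols are highly interactive, however: even with all nodes of the same depth treated in parallel, they take on the order of $n\log n$ rounds. Later work has mainly concerned passive learning (Bräuning & Hüllermeier, 2012; Liu & Truszczynski, 2015; Fargier *et al.*, 2018, 2022). We know of no earlier trade-off between rounds and queries for the conditional classes.

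The second is computation with limited adaptivity, which for comparisons goes back to Valiant (1975). Sorting $n$ items in $r\le\log n$ rounds requires $\Omega(rn^{1+1/r})$ comparisons (Alon *et al.*, 1986), even on average (Alon & Azar, 1988). This does not settle even the unconditional case, since one comparison of outcomes can involve any number of attributes. Trade-offs governed by iterated logarithms are known for other problems, including sparse set disjointness (Sağlam & Tardos, 2013) and selection under noise (Agarwal *et al.*, 2017).

Here we determine how far the interaction in the protocols of Booth *et al.* can be reduced, for complete structures over binary attributes. Section 2 describes the setting, and Section 3 solves the one-round problem. Section 4 contains the main result, matching lower and upper bounds for conditional importance and any number of rounds. Section 5 treats unconditional importance, and extends the sorting lower bound to arbitrary comparisons of outcomes. Section 6 deduces the number of rounds that a near-optimal protocol needs in each class.

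## 2 Lexicographic preferences and elicitation in rounds

### 2.1 Classes of LP-structures

There are $n\ge2$ binary attributes, and an *outcome* is an element of $\{0,1\}^n$. A *subcube* of *dimension* $h$ is obtained by leaving $h$ attributes *free* and fixing the others. Subcubes of dimension 1 and 2 are *edges* and *faces*. A face has two *diagonals*: the *crossed* one, with values $\{01,10\}$ on the free attributes, and the *straight* one, with values $\{00,11\}$.

We use the complete LP-structures of Booth *et al.* (2009) in their fully expanded form.

**Definition 1.** An *LP-structure* is a binary tree whose nodes are subcubes, with root $\{0,1\}^n$. Each node of positive dimension has a *label*, which is one of its free attributes, and a *preferred value* for that attribute. Its children are the two subcubes obtained by fixing the label. Two distinct outcomes are *decided* at the smallest node that contains both, in favour of the one that has the preferred value of its label.

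This defines a linear order on outcomes. The order determines the structure, since the better half of a node determines its label and preferred value.

**Definition 2.** Importance is *unconditional* (UI) if all nodes of the same dimension have the same label, and *conditional* (CI) if labels are unrestricted. Local preferences are *fixed* (FP) if the preferred value is always 1, *unconditional* (UP) if it depends only on the label, and *conditional* (CP) if it is unrestricted. The six resulting classes are FP-UI, UP&I, CP-UI, FP-CI, UP-CI and CP&I.

*Example 1.* Take the attributes vehicle, time and seat, in this order, with 1 standing for the train, the better time and the better seat. The traveller of the introduction has the FP-CI ordering
$$111>110>101>100>011>001>010>000.$$
Two of the six faces are nodes. Exchanging the importance of time and seat for trains changes the answer to one query only, namely $\{110,101\}$.

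### 2.2 The elicitation setting

A *query* is a pair of distinct outcomes, and its answer is the better of the two in the target structure. A query *lies in* a subcube if both its outcomes do.

**Definition 3.** An *$r$-round protocol* submits $r$ sets of queries, each chosen from the answers to the previous sets, and then outputs a structure. For a class $\mathcal C$, let $D_r(\mathcal C,n)$ be the least $q$ such that some deterministic $r$-round protocol identifies every target in $\mathcal C$ with at most $q$ queries in total. Define $R_r(\mathcal C,n)$ in the same way for randomized protocols that ask at most $q$ queries and succeed on every target with probability at least $2/3$. We write $D_\infty$ when the number of rounds is unrestricted.

Clearly $R_r\le D_r$, and neither quantity increases when we pass to a subclass. A deterministic protocol with $q$ queries has at most $2^q$ sequences of answers. This gives the *counting bounds*
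$$D_\infty\ge\log|\mathcal C|,\qquad R_r\ge\log(2|\mathcal C|/3),$$
where $\log$ has base 2. The class FP-UI has $n!$ members, CP-UI has $n!\,2^{2^n-1}$, and FP-CI has at least $2^{2^{n-2}}$.

From Proposition 5 of Booth *et al.* (2009) we use only the orders of magnitude: $D_\infty=\Theta(n\log n)$ for FP-UI and UP&I, and $D_\infty=\Theta(2^n)$ for the other four classes.

Let $L_0(n)=n$ and $L_{j+1}(n)=\max\{1,\log L_j(n)\}$. Then $\log^*n$ is the least $j$ with $L_j(n)=1$.

### 2.3 Probing a face

Let $F$ be a face. The label of the smallest node containing $F$ is free in $F$, since otherwise a child would contain $F$. We call this label the *leader* of $F$. To *probe* $F$ is to ask both its diagonals.

**Lemma 1.** *(a) Probing $F$ reveals its leader, and the preferred value at the smallest node containing $F$. With fixed preferences the crossed diagonal suffices.*

*(b) Let $w$ be a known node of dimension at least 2. Suppose that, for every two attributes free in $w$, some face of $w$ with these free attributes has been probed. Then the label and preferred value of $w$ are determined.*

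*Proof.* Both diagonals are decided at the smallest node containing $F$. Their winners are the two outcomes of $F$ that give the leader its preferred value. With fixed preferences, the leader is the free attribute that equals 1 in the winner of the crossed diagonal. This proves (a).

For (b), the label $X$ of $w$ leads every face of $w$ in which it is free. Any other free attribute $Y$ fails to lead the probed face with free attributes $X,Y$. This identifies $X$. The same face gives the preferred value, because $w$ is the smallest node containing it. ∎

## 3 Elicitation in one round

**Proposition 1.** *The values of $D_1$ are as follows, and $R_1\ge D_1/3$ in every case.*

| | FP | UP | CP |
|---|---|---|---|
| UI | $n(n-1)/2$ | $n^2$ | $n2^{n-1}+n(n-1)$ |
| CI | $n(n-1)2^{n-3}$ | $n(n-1)2^{n-2}+n$ | $n(n+1)2^{n-2}$ |

*Proof.* Call a set of queries *critical* if two distinct structures of the class agree on all queries outside it. A deterministic protocol must ask a query from every critical set. A randomized one must do so with probability at least $1/3$, since otherwise it cannot succeed with probability $2/3$ on both structures. We exhibit pairwise disjoint critical sets.

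Put an attribute $X$ last on every branch. Reversing its preferred value at one node changes the answer on one edge only. So in the CP classes every single edge is critical. Reversing it everywhere shows that in the UP classes the set of all edges with free attribute $X$ is critical.

Next take a diagonal of a face with free attributes $X,Y$, and put these two attributes last. Choose unconditional preferences for which the diagonal consists of the two middle outcomes of the face. In the FP classes this is possible for the crossed diagonal. Exchanging the importance of $X$ and $Y$ within the face changes the answer on this diagonal only. So in the CI classes every single diagonal is critical (every crossed one, for FP). Making the exchange in all parallel faces shows that in the UI classes the diagonals of one kind with free attributes $X,Y$ form a critical set (again only the crossed kind, for FP).

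There are $n2^{n-1}$ edges and $\binom n22^{n-2}$ faces, so the numbers of these critical sets are those in the table.

Conversely, one query from each set suffices. In the CI classes, Lemma 1 gives all labels from the root down. In the UI classes we choose the diagonals for $X,Y$ in a single face, whose leader is the more important of the two attributes. The edges then give the preferred values that are not fixed. ∎

## 4 Classes of LP-structures with conditional importance

With conditional importance, a single round costs a factor of order $n^2$ over the optimum. We now show that each further round replaces $n$ by its logarithm in this factor, and that no protocol does better.

**Proposition 2.** *Let $\mathcal C$ be FP-CI, UP-CI or CP&I.*

*(a) Both $D_r(\mathcal C,n)$ and $R_r(\mathcal C,n)$ are $\Theta\big(2^nL_{r-1}(n)^2\big)$, with constants independent of $n\ge2$ and $r\ge1$.*

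*(b) For every fixed $r\ge2$, as $n\to\infty$, both are equal to*
$$\big(\tfrac12+o(1)\big)\,2^nL_{r-1}(n)^2$$
*for FP-CI and UP-CI, and to*
$$\big(1+o(1)\big)\,2^nL_{r-1}(n)^2$$
*for CP&I.*

### 4.1 A lower bound

As in the adversary arguments of Valiant (1975), we preserve subproblems on which the learner has no information. Here they are subtrees, and we show that they can cover almost all outcomes until the last round.

**Lemma 2.** *Let $c=1$ for FP-CI and $c=2$ for CP&I. Let $r\ge2$, and let $n=h_0>h_1>\dots>h_{r-1}=k\ge10$ be integers such that*
$$2^{h_j}h_j^5\le h_{j-1}^2\qquad(1\le j\le r-1).\tag{1}$$
*Let $0<\varepsilon<1$ and let $M$ be a positive integer. If a randomized $r$-round protocol for the class asks at most*
$$q\le(1-\varepsilon)\,c\,k(k-1)\,2^{n-3}$$
*queries, then on some target its probability of success is at most $M^2/k+(1-\varepsilon/16)^M$.*

*Proof.* Draw an FP-CI structure $\sigma$ by choosing the label of every node independently and uniformly among its free attributes. Below any node, the free attributes then appear in uniformly random order along the branch of any given outcome.

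Draw independent uniform outcomes $\omega_1,\dots,\omega_M$, and let $v_i$ be the node of dimension 2 of $\sigma$ that contains $\omega_i$. The target $\tau$ is obtained from $\sigma$ by redrawing the subtree at each of these nodes, independently and uniformly among those that the class allows. There are 2 such subtrees for FP-CI and 16 for CP&I.

By averaging, it suffices to bound the probability that a deterministic protocol identifies $\tau$. We first study its run on $\sigma$. Call a query *long* if it is not an edge.

*Step 1: revealing $\sigma$.* We reveal labels in stages $j=0,\dots,r-1$. After stage $j$, some nodes of dimension $h_j$ are *fresh*, and the following hold:

1. all labels outside the subtrees of the fresh nodes have been revealed;
2. given what has been revealed, these subtrees are independent and uniform;
3. no long query of rounds $1,\dots,j$ lies in a fresh node.

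An edge has the same answer in all FP-CI structures. A query that lies in no fresh node is decided at a node whose label has been revealed. Hence the revealed labels determine the answers in rounds $1,\dots,j$, and therefore the queries of round $j+1$.

At stage 0 the root is fresh. At stage $j\ge1$, we reveal the labels of all nodes of dimension greater than $h_j$ inside the fresh nodes. This determines their descendants of dimension $h_j$. If a long query of round $j$ lies in such a descendant, we reveal its whole subtree. The other descendants are the new fresh nodes. This choice does not depend on the labels inside the descendants, so the three properties are preserved.

*Step 2: few outcomes are spoiled.* Call an outcome *spoiled* if it is in no fresh node after stage $r-1$, or if a query of the first $r-1$ rounds lies in its node of dimension 2. Every spoiled outcome can be charged to a query of some round $j\le r-1$ that lies in a fresh node of stage $j-1$, in one of the two following ways. Probabilities are conditional on what is revealed up to stage $j-1$.

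- A long query is charged $2^{h_j}$ outcomes if it lies in a node of dimension $h_j$. For this to happen, all attributes on which its outcomes differ must be among the last $h_j$ on the branch of its first outcome. There are at least two such attributes, so the probability is at most $(h_j/h_{j-1})^2$. By (1), the expected charge is at most $h_j^{-3}\le k^{-3}$.
- An edge is charged 4 outcomes if it lies in a node of dimension 2. This has probability $2/h_{j-1}$. By (1), the expected charge is at most $8\cdot2^{-k/2}k^{-5/2}$. This is at most $k^{-3}$, since $64k\le2^k$.

The expected number of spoiled outcomes is therefore at most $qk^{-3}\le2^n/k$.

From now on, "fresh" refers to stage $r-1$. Let $G$ be the event that no $\omega_i$ is spoiled and that the $\omega_i$ belong to distinct nodes of dimension $k$. Condition (1) implies $n\ge2k$, so
$$\Pr(\text{not }G)\le\frac Mk+\binom M2\,2^{k-n}\le\frac{M^2}k.\tag{2}$$

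*Step 3: the last round.* Call a face *covered* if the last round of the run on $\sigma$ contains its crossed diagonal (for FP-CI), or both its diagonals (for CP&I). A query is a diagonal of at most one face, so at most $q/c$ faces are covered.

An outcome $\omega$ of a fresh node belongs to $\binom k2$ faces of that node. Let $p(\omega)$ be the fraction of them that are covered, and put $p(\omega)=0$ outside the fresh nodes. The function $p$ is determined by the revealed labels, and
$$2^{-n}\sum_\omega p(\omega)\le\frac{4q/c}{2^n\binom k2}\le1-\varepsilon.\tag{3}$$

Fix $\sigma$ and $\omega_1,\dots,\omega_M$ satisfying $G$. The structures $\tau$ and $\sigma$ agree on every query that lies in no $v_i$. So the runs on $\tau$ and on $\sigma$ coincide during the first $r-1$ rounds, and ask the same queries in the last one.

Let $u_i=1$ if $v_i$ is not covered, and $u_i=0$ otherwise. If $u_i=1$, two of the allowed subtrees at $v_i$ differ only on a diagonal that is never asked, as in the proof of Proposition 1. The number of patterns of answers inside $v_i$ is then at most $15/16$ times the number of allowed subtrees. The output depends only on these patterns. Hence the probability of success, over the redrawn subtrees, is at most $\prod_i(1-u_i/16)$.

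Let $G'\supseteq G$ be the event that the $\omega_i$ belong to distinct fresh nodes. It depends only on the revealed labels and the $\omega_i$. Given these data, on $G'$, property 2 shows that the $u_i$ are independent with means $1-p(\omega_i)$. Therefore
$$\Pr(\text{success and }G)\le\mathbb E\Big[\mathbf 1_{G'}\prod_i\Big(1-\frac{u_i}{16}\Big)\Big]\le\mathbb E\prod_i\Big(1-\frac{1-p(\omega_i)}{16}\Big)\le\Big(1-\frac\varepsilon{16}\Big)^M.$$
The last inequality uses (3) and the fact that the $\omega_i$ are independent and uniform given the revealed labels. Adding (2) completes the proof. ∎

### 4.2 A matching protocol

The protocol probes a sparse set of faces, chosen so that Lemma 1 applies to every large subcube that could be a node. It relies on an instance of the standard covering bound of Stein (1974) and Lovász (1975), whose short proof we include.

**Lemma 3.** *For $0\le d\le m$, some set of at most $2^{m-d}\big(1+\ln\binom md\big)$ points meets every $d$-dimensional subcube of $\{0,1\}^m$.*

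*Proof.* Let $p=2^{-d}\ln\binom md$. If $p\ge1$, take all points. Otherwise take each point independently with probability $p$, then add one point from each subcube that was missed. The expected size is at most $p2^m+\binom md2^{m-d}e^{-p2^d}$, which is the stated bound. ∎

Put $\varphi(h)=\lceil2\log h+3\log\log h\rceil$. For $h\ge1024$ we have $\varphi(h)\le4\log h$ and $\varphi(h)\le\sqrt h$.

**Lemma 4.** *Suppose that the nodes of dimension $h\ge1024$ are known. One round of at most $2^{n+1}/\log h$ queries determines the labels and preferred values of all nodes with dimension in $(\varphi(h),h]$.*

*Proof.* Let $k=\varphi(h)$. By Lemma 3, choose a set $H\subseteq\{0,1\}^{h-2}$ that meets every subcube of dimension $k-1$, with $|H|\le2^{h-k-1}k\log h$. For each node $v$ of dimension $h$ and each pair $X,Y$ of its free attributes, probe the faces of $v$ in which $X,Y$ are free and the other $h-2$ attributes take a value in $H$.

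Let $w\subseteq v$ be a node of dimension greater than $k$ in which $X,Y$ are free. It has at least $k-1$ other free attributes, so it contains one of these faces. We can thus apply Lemma 1(b) from $v$ downwards. Since $2^k\ge h^2\log^3h$, the number of queries is
$$2^{n-h}\,h(h-1)\,|H|\le2^n\,\frac{h^2k\log h}{2^{k+1}}\le\frac{2^nk}{2\log^2h}\le\frac{2^{n+1}}{\log h}.\qquad∎$$

**Algorithm 1** ElicitInRounds

Input: a number $r$ of rounds and a threshold $t\ge1024$.

1. $h\leftarrow n$;
2. while $h\ge t$ and fewer than $r-1$ rounds have been used:
   run the round of Lemma 4, and set $h\leftarrow\varphi(h)$;
3. in one round, run the protocol of Proposition 1 inside every node of dimension $h$.

Each iteration of step 2 at least halves $\log h$. So the costs of the iterations are dominated by a geometric series, and
$$\text{step 2 asks at most }2^{n+2}/\log t\text{ queries.}\tag{4}$$
Since $4\log(24L_j(n))\le24L_{j+1}(n)$, induction also gives
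$$h\le24L_j(n)\quad\text{after }j\text{ iterations.}\tag{5}$$

### 4.3 Proof of the proposition

*Upper bounds.* Run Algorithm 1 with $t=1024$. For CP&I, step 3 asks $h(h+1)2^{n-2}$ queries. By (5), either $h<1024$ or $h\le24L_{r-1}(n)$ at that point. Together with (4), this gives the upper bound in (a) for CP&I and its subclasses.

If $r\ge2$ is fixed and $n\to\infty$, step 2 has exactly $r-1$ iterations and ends with $h=(2+o(1))L_{r-1}(n)$. This gives the constant 1 for CP&I. For FP-CI, step 3 asks only $h(h-1)2^{n-3}$ queries, which gives the constant $1/2$. For UP-CI we add one edge per attribute to the first round. These $n$ queries reveal the preferred values, and after renaming values the target is in FP-CI.

*Lower bounds.* The case $r=1$ follows from Proposition 1, and UP-CI contains FP-CI. So let $r\ge2$ and consider the two classes of Lemma 2.

Given $\varepsilon$, choose $M$ with $(1-\varepsilon/16)^M\le1/4$, and put $k_\varepsilon=\max\{10,4M^2\}$. If $k\ge k_\varepsilon$, the probability in Lemma 2 is at most $1/2$. Thus, whenever a sequence as in that lemma ends with $k\ge k_\varepsilon$,
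$$R_r>(1-\varepsilon)\,c\,k(k-1)\,2^{n-3}.\tag{6}$$

Let $\psi(h)$ be the largest integer $m$ with $2^mm^5\le h^2$. Then $\psi(h)<h$ and $\psi(h)=(2-o(1))\log h$. We take $h_j=\psi(h_{j-1})$, so that (1) holds. For fixed $r$ this gives $k=(2+o(1))L_{r-1}(n)$, which tends to infinity. Since $\varepsilon$ is arbitrary, (6) proves the lower bound in (b).

For (a), take $\varepsilon=1/2$. Fix a constant $h_*\ge k_{1/2}$ such that $\psi(h)\ge\log h$ for all $h\ge h_*$. If $L_{r-1}(n)\ge h_*$, induction gives $h_j\ge L_j(n)$ for all $j\le r-1$, and (6) yields $R_r=\Omega(2^nL_{r-1}(n)^2)$. If $L_{r-1}(n)<h_*$, the counting bound $R_r=\Omega(2^n)$ is enough. ∎

## 5 Classes of LP-structures with unconditional importance

### 5.1 Conditional local preferences

**Proposition 3.** *For CP-UI and every $r\ge2$,*
$$2^n-1\le R_r\le D_r\le2^n-1+n(n-1).$$

*Proof.* The lower bound is the counting bound. For the upper bound, probe one face for each pair of attributes in the first round. This reveals the importance order, hence all nodes. In the second round, ask one edge in each of the $2^n-1$ internal nodes, with the label of that node as its free attribute. ∎

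### 5.2 Unconditional local preferences

The two smallest classes turn out to need the most rounds. The next result extends the bound of Alon & Azar (1988) from comparisons of two attributes to arbitrary comparisons of outcomes.

**Proposition 4.** *For FP-UI and UP&I, $R_r=\Omega(rn^{1+1/r})$, uniformly for $1\le r\le\log n$. For every fixed $r$, $R_r=\Theta(n^{1+1/r})$.*

We simulate a protocol by reading binary digits of random keys, as in the analysis of radix sorting. Give the attributes independent uniform keys $x_1,\dots,x_n\in[0,1)$, a smaller key meaning greater importance. This defines a uniform FP-UI target.

For a query, let $U$ be the set of attributes on which its outcomes differ. The answer is determined by which element of $U$ has the smallest key. We discard queries with $|U|=1$, whose answers are known. For $i\in U$, put
$$m_{U,i}=\min\{x_l:l\in U,\ l\ne i\}.$$

At any moment, the digits read so far confine each $x_i$ to a half-open dyadic interval $I_i$. We process the queries of a round in a fixed order. For the current query, take the leftmost of the inclusion-maximal intervals among the $I_l$ with $l\in U$. Call it $I_i$, breaking ties by index. Every other interval of the query is either contained in $I_i$ or to its right.

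- If all the others are to its right, then $i$ has the smallest key and we answer the query.
- Otherwise $m_{U,i}\in I_i$. We read the next digit of $x_i$ and repeat.

The process ends with probability 1, since the keys are almost surely distinct.

**Lemma 5.** *Condition on the digits read before a round with $s$ queries. Let $b_i$ be the number of digits of $x_i$ read during that round. There are nonnegative random variables $w_i,z_i$ such that*
$$b_i\le1+\log(1+w_i)+z_i,\qquad\sum_i\mathbb E\,w_i=s,\qquad\mathbb E\,z_i\le6.$$

*Proof.* Let $I_i$ denote the interval at the start of the round. The keys are independent and uniform in these intervals. For a query with $i\in U$, let $y_{U,i}$ be the fraction of $I_i$ that is to the left of $m_{U,i}$. This is the probability, given the other keys, that $x_i$ is the smallest key in $U$. Hence $\sum_{i\in U}\mathbb E\,y_{U,i}=1$. Let $w_i$ be the sum of $y_{U,i}$ over the queries of the round with $i\in U$. Then $\sum_i\mathbb E\,w_i=s$.

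Now fix all keys except $x_i$. This fixes $w_i$ and all points $m_{U,i}$. Divide $I_i$ into $2^\ell$ equal cells, and suppose that $a$ of them contain one of these points. Then
$$w_i\ge\big(0+1+\dots+(a-1)\big)2^{-\ell},$$
so $a\le1+\sqrt{2^{\ell+1}w_i}$. By the reading rule, $b_i>\ell$ is possible only if $x_i$ is in one of these $a$ cells. Thus
$$\Pr(b_i>\ell)\le2^{-\ell/2}\big(1+\sqrt{2w_i}\big)\le2^{-\ell/2}\sqrt{3(1+w_i)}.$$
Put $\ell_0=\lceil\log(1+w_i)\rceil$ and $z_i=\max\{0,b_i-\ell_0\}$. Summing over $\ell\ge\ell_0$ gives $\mathbb E\,z_i\le\sqrt3/(1-2^{-1/2})<6$. ∎

*Proof of the proposition.* It suffices to prove the lower bound for FP-UI. Let $q=R_r$. By averaging, some deterministic protocol with at most $q$ queries succeeds on the uniform target with probability at least $2/3$. We simulate it as above.

Let $W$ and $Z$ be the sums of the $w_i$ and of the $z_i$ over all attributes and rounds. Then $\mathbb E\,W\le q$ and $\mathbb E\,Z\le6nr$. By Markov's inequality, with probability at least $1/3$ the protocol succeeds, $W\le6q$ and $Z\le36nr$. In that event, concavity of the logarithm bounds the total number of digits read by
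$$B=nr\Big(37+\log\Big(1+\frac{6q}{nr}\Big)\Big).$$

The simulation is a binary decision tree, so its leaves of depth at most $B$ have at most $2^B$ different outputs. The target is uniform among $n!$ structures, and hence $2^B\ge n!/3$. Using $n!\ge(n/e)^n$, we obtain
$$nr+6q\ge2^{-40}\,r\,n^{1+1/r}.$$
For $r\le\log n$ the counting bound gives $nr=O(q)$, and the lower bound follows.

For the upper bound, probing one face compares the importance of two attributes, and $n$ edges reveal the preferred values. So any sorting algorithm yields a protocol with the same number of rounds. For every fixed $r$, Alon *et al.* (1986) give a randomized $r$-round sorting algorithm with an expected $O(n^{1+1/r})$ comparisons. We stop it if it would exceed three times this bound, which happens with probability at most $1/3$. ∎

## 6 Rounds needed for near-optimal elicitation

**Corollary 1.** *Fix $K>1$, and let $\rho$ be the least $r$ such that $D_r\le K\,D_\infty$. For all sufficiently large $n$, the value of $\rho$ is as follows, with constants depending on $K$.*

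| | FP | UP | CP |
|---|---|---|---|
| UI | $\Omega(\log n)$ | $\Omega(\log n)$ | $2$ |
| CI | $\log^*n\pm O(1)$ | $\log^*n\pm O(1)$ | $\log^*n\pm O(1)$ |

*The two $\Omega(\log n)$ entries are $\Theta(\log n)$ once $K$ exceeds an absolute constant. The same statements hold with $R_r$ in place of $D_r$.*

*Proof.* We prove the lower bounds for $R_r$ and the upper bounds for $D_r$.

For FP-UI and UP&I, suppose that $r\le\log n$ and $R_r=O(n\log n)$. By Proposition 4, $x=(\log n)/r$ satisfies $2^x=O(x)$, so $x$ is bounded. Conversely, the network of Ajtai *et al.* (1983) sorts with $O(n\log n)$ comparisons in $O(\log n)$ rounds. The CP-UI entry follows from Propositions 1 and 3.

Now let $\mathcal C$ be a CI class. If $R_r=O(2^n)$, then $L_{r-1}(n)=O(1)$ by Proposition 2(a). Hence $r\ge\log^*n-O(1)$.

For the converse, choose a constant $t\ge1024$ with $\log t\ge32/(K-1)$, and run step 2 of Algorithm 1 until $h<t$. By (4) and (5), this takes at most $(K-1)2^{n-3}$ queries and at most $\log^*n$ rounds. For UP-CI, add $n$ edges to find the preferred values. For large $n$, the cost so far is at most $(K-1)2^{n-2}\le(K-1)D_\infty(\mathcal C,n)$.

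Let $\mathcal C'$ be CP&I if $\mathcal C$ is CP&I, and FP-CI otherwise. Run an optimal sequential protocol for $\mathcal C'$ in all nodes of dimension $h$ in parallel. Since $h<t$, this takes a bounded number of rounds. It asks at most $2^{n-h}D_\infty(\mathcal C',h)$ queries.

This last quantity is at most $D_\infty(\mathcal C,n)$. Indeed, an adversary can fix all nodes of dimension greater than $h$, then play an optimal strategy for $\mathcal C'$ independently in each node of dimension $h$. It forces $D_\infty(\mathcal C',h)$ queries in each of these nodes, and no query lies in two of them. ∎

## 7 Conclusion and future work

For complete LP-structures over binary attributes, we have determined how much interaction is needed to reach the query bounds of Booth *et al.* (2009). With conditional importance, $\log^*n\pm O(1)$ rounds are necessary and sufficient to come within any fixed factor $K>1$ of the optimum. The cost of using fewer rounds is known up to a constant factor in all cases. For each fixed $r\ge2$ it is known asymptotically, and randomization does not lower it.

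For FP-UI and UP&I, our bounds for a fixed $r\ge2$ are tight only for randomized protocols, and we have not tried to optimize their constants. It would be interesting to extend the trade-offs to attributes with domains of different sizes, and to users who make mistakes. Another natural question concerns incomplete structures, for which one would like bounds in terms of the size and depth of the target tree.
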